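# Approximate Duality of Multicommodity Cuts and Flows for Linkages of Bounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract** A *linkage* is a set of vertex-disjoint paths. We study multicommodity flows in undirected graphs with vertex capacities, where a commodity prescribes up to $h$ source-sink pairs and its flow is a non-negative combination of linkages joining each source to its own sink. A *cut* is a set of vertices that meets all such linkages of all commodities. We prove that for every fixed $h$, the minimum cut lies between $f$ and $O(\log^2 n\cdot f)$, where $f$ is the maximum flow and $n$ is the number of vertices. For unit capacities the upper bound is $O(f\log f\log\log f)$. A logarithmic factor is unavoidable in both cases. Such cuts can be found in expected polynomial time; the constants and the exponent of the running time depend on $h$. The theorem gives an $O(\log^2 n)$ duality for $h$-route cuts and flows for every fixed $h$. It also gives a randomized $O(\log^2 n)$-approximation for the lightest vertex or edge set meeting all subdivisions of finitely many fixed graphs, which includes weighted planarization. The proof rests on a decomposition theorem: after a cheap set of vertices is deleted, any $h$ disjoint paths can be replaced by short disjoint paths with the same pairs of ends.

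**Keywords** Multicommodity flow · Disjoint paths · Approximation algorithms · Duality

## 1 Introduction

For one source and one sink, the largest flow equals the smallest cut. For $k$ source-sink pairs in an undirected graph, the two differ by a factor of $O(\log k)$. This was shown by Garg, Vazirani and Yannakakis [10] with the ball-growing technique of Leighton and Rao [19].

In an $h$-route flow, the unit of routing is a set of $h$ disjoint paths between a source and a sink. Kolman and Scheideler [16] proved an approximate duality theorem for multicommodity $h$-route flows and cuts with $h\le 3$. We ask how far such a duality extends. In particular, does it survive when each of the $h$ routes has a source and a sink of its own?

A *linkage* is a set of vertex-disjoint paths, where a single vertex counts as a path. Its *pattern* is the set of pairs of ends of its paths. We are given a graph with vertex capacities and an arbitrary list of patterns, called *commodities*, each with at most $h$ pairs. A *linkage flow* is a fractional packing of linkages whose patterns are on the list. A *linkage cut* is a set of vertices that meets all these linkages. The model contains classical and multiroute multicommodity flows. It also contains the packing and covering of subdivisions of a fixed graph, with arbitrary restrictions on the tuples of branch vertices.

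Every cut is at least as large as every flow. The converse meets an obstacle that $h$-route flows do not have: Menger's theorem fails even for one commodity. A large square grid is well connected, yet it has no disjoint paths between its two pairs of opposite corners. A linkage cut therefore need not leave a small separator between sources and sinks, and it is not clear which balls one should grow.

### 1.1 Related results

Polylogarithmic approximations for 2-route cuts were given by Chekuri and Khanna [5] and by Barman and Chawla [1]. Kolman and Scheideler obtained the factor $O(\log^4 k)$ for $h=3$ [16], and they treated every $h$ when all commodities share a source [17]. For general $h$ and many sources, the algorithms of Chuzhoy et al. [7] and of Guruganesh et al. [11] either assume unit capacities or relax the connectivity threshold.

For minors and subdivisions, duality has been studied mainly with unit capacities, starting with the theorem of Erdős and Pósa on cycles [8]. The covering number of a fixed planar minor is $O(\nu\log\nu)$, where $\nu$ is the packing number [2]. Liu [20] proved that for subdivisions of any fixed graph, with each branch vertex confined to a given set, the covering number is bounded by some function of the half-integral packing number. Paul et al. [21] gave a constructive version for minors with an exponential bound.

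Deleting a lightest vertex set to exclude a finite family of minors has a constant-factor approximation if the family contains a planar graph [27]. Planarization is the basic case in which it does not. For unweighted vertex planarization, Kawarabayashi and Sidiropoulos [14] achieved the ratio $O(n^{\varepsilon})$ in polynomial time and a polylogarithmic ratio in quasi-polynomial time. Jansen and Włodarczyk [12] replaced $n$ by the optimum in these ratios.

### 1.2 Our results and techniques

Our main result is an approximate duality theorem for linkage flows and cuts in undirected graphs, for every fixed $h$ (Theorem 5). The ratio between the minimum cut and the maximum flow $f$ is $O(\log^2 n)$ for arbitrary vertex capacities, and $O(\log f\log\log f)$ for unit ones. The second bound is optimal up to the factor $\log\log f$. Both bounds are achieved by algorithms (Theorem 6), and Section 5.1 derives the consequences for multiroute cuts, subdivisions and minor-closed classes. The constants come from Ramsey's theorem and are very large. Unlike the bound of [16], ours are not functions of the number of commodities alone.

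Behind these results is a decomposition that does not refer to the commodities (Theorem 4). In its simplest form, it deletes an $\varepsilon$ fraction of the total capacity so that every pattern of at most $h$ pairs that can still be realized can be realized on $O(\varepsilon^{-1}\log^2 n)$ vertices.

The proof has two independent parts. Section 3 treats *unpaired* terminals, where any source may be joined to any sink. As in [1,16], we cut at the boundary of a ball and leave a few of its vertices in place. The two sides remain connected, so the same region may be cut again and again. We control this by sampling a set of vertices and recording which of its small subsets are linked. A typical cut changes this record. A dimension argument shows that the record can change only linearly many times in the size of the sample.

Section 4 shows that if all small unpaired problems have short solutions, then so do the paired ones. Its only deep ingredient is the unique linkage theorem of Robertson and Seymour [24].

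Several of our tools are borrowed. Generic path matrices are standard in network coding [6,15], and related representations are used for terminal cuts in [18]. Splitting a graph along small terminal cuts is familiar from vertex sparsification [4]. The sampling argument is a form of backwards analysis [25]. Moving a free path across parallel paths resembles the token arguments of [9]. For unit capacities we use Seymour's version of ball growing [26], which was applied to multiroute cuts in [11].

## 2 Minimum Linkage Cut Problem

Let $G=(V,E)$ be a simple undirected graph with $n\ge2$ vertices and capacities $c:V\to\mathbb R_{>0}$. Let $\mathcal P$ be the set of all linkages whose pattern is a commodity. For a function $x$ on $V$ and a vertex set or subgraph $P$, we write $x(P)$ for the sum of $x$ over the vertices of $P$. The maximum flow $f$ is the value of the linear program

$$\max\sum_{P\in\mathcal P}f_P\qquad\text{subject to}\qquad \sum_{P\ni v}f_P\le c(v)\ \ \forall v\in V,\qquad f_P\ge0\ \ \forall P\in\mathcal P. \tag{1}$$

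Its dual is a relaxation of the cut problem:

$$\min\sum_{v\in V}c(v)x(v)\qquad\text{subject to}\qquad x(P)\ge1\ \ \forall P\in\mathcal P,\qquad x\ge0. \tag{2}$$

We regard any $x\ge 0$ as a length function and call $\phi=\sum_v c(v)x(v)$ its *volume*.

A *separation* of a graph is a pair $(U,W)$ of sets that cover its vertices, with no edge between $U\setminus W$ and $W\setminus U$. Its *order* is $|U\cap W|$. Let $\lambda(A,B)$ be the maximum number of disjoint paths from $A$ to $B$. By Menger's theorem, this is the least order of a separation with $A\subseteq U$ and $B\subseteq W$.

Two sets $S,T$ of equal size are *linked* if $\lambda(S,T)=|S|$. A set of $|S|$ disjoint paths from $S$ to $T$ is an *$(S,T)$-linkage*. In it, every vertex of $S\cap T$ is a path by itself and is unavailable to the other paths.

A graph is *$q$-short*, with respect to $x$, if any two linked sets $S,T$ of size at most $q$ have an $(S,T)$-linkage of length at most 1.

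Both parts of the proof use the following form of minimum-cost flow duality.

**Lemma 1 (Intervals)** *Let $S,T$ be nonempty linked sets in a graph with vertex lengths $y\ge0$. One can compute in polynomial time a number $D\ge0$ and closed intervals $I(v)\subseteq[0,D]$ with the following properties.*

*(a) The intervals of $S$ contain $0$, those of $T$ contain $D$, and the intervals of adjacent vertices intersect.*

*(b) For every shortest $(S,T)$-linkage $P$, we have $|I(v)|\ge y(v)$ on $P$ and $|I(v)|\le y(v)$ off $P$. Along each path of $P$, the intervals tile $[0,D]$ from left to right.*

*Proof* By the integrality of minimum-cost flows, a shortest linkage is a cheapest fractional packing of $S$–$T$ paths of value $|S|$ under unit vertex capacities. The dual program maximizes $|S|D-\sum_v z(v)$ over $D$ and $z\ge0$, subject to every $S$–$T$ path having $(y+z)$-length at least $D$. Fix an optimal dual solution.

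Let $\alpha(v)$ be the least $(y+z)$-length of a path from $S$ to $v$, not counting $v$, or $\infty$ if there is no such path. Put

$$I(v)=\big[\min\{D,\alpha(v)\},\ \min\{D,\alpha(v)+y(v)+z(v)\}\big].$$

Property (a) is immediate. By complementary slackness, $z$ vanishes off $P$ and each path of $P$ has $(y+z)$-length exactly $D$. All prefixes of these paths are therefore shortest, which gives (b). □

The *paid part* of $v$ is the initial subinterval of $I(v)$ of length $\min\{|I(v)|,y(v)\}$. It plays the role of the $x$-part of an edge in [16].

## 3 Unpaired Terminals

In this section $x$ is an arbitrary length function. We delete a cheap set of vertices so that the remaining graph is $q$-short.

### 3.1 Good Radii

**Lemma 2** *Let $S,T$ be linked sets of size at most $q$ in a graph $H$, and suppose that every $(S,T)$-linkage has length greater than 1. One can compute in polynomial time a finite union of intervals $\mathcal R$, of measure at least $1/q$, and for each $r\in\mathcal R$ a separation $(U_r,W_r)$ with a partition $U_r\cap W_r=X_r\cup Y_r$, such that:*

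*(a) as $r$ increases, $U_r$ grows and $W_r$ shrinks;*

*(b) $|X_r|<q$ and $Y_r\ne\emptyset$, and each vertex $v$ lies in $Y_r$ for a set of radii of measure at most $x(v)$;*

*(c) for each $v\in Y_r$ there are $|X_r|+1$ disjoint paths from $X_r\cup\{v\}$ to $T$ that meet $U_r$ only in their first vertices.*

*Proof* Lower the lengths one vertex at a time, each as far as possible, keeping them non-negative and keeping the length of every $(S,T)$-linkage at least 1. Each step is a minimum-cost flow computation. Call the result $y$. Every vertex with $y(v)>0$ now lies on a linkage of $y$-length exactly 1, which is a shortest one.

Apply Lemma 1 to $y$, and consider radii $r\in(0,D)$ that are not endpoints of intervals or of paid parts. Let $U_r$ consist of the vertices whose interval begins before $r$, and $W_r$ of those whose interval ends after $r$. Let $Y_r$ be the set of vertices whose paid part contains $r$, and let $X_r$ be the rest of $U_r\cap W_r$. Put $\mathcal R=\{r: Y_r\ne\emptyset\}$.

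Some path of a shortest linkage has $y$-length at least $1/q$, and the paid parts along it do not overlap. Hence $\mathcal R$ has measure at least $1/q$.

A vertex $u\in X_r$ has $|I(u)|>y(u)$, so it lies on every shortest linkage. Given $v\in Y_r$, take a shortest linkage through $v$. Each of its paths has exactly one vertex in $U_r\cap W_r$ and stays outside $U_r$ afterwards. This proves (c) and the bound $|X_r|<q$. The remaining claims follow from the definitions. □

We call the radii in $\mathcal R$ *good*. The algorithm will delete $Y_r$ for a random good radius. It cannot delete $X_r$, whose capacity may be arbitrarily large.

### 3.2 Number of Changes

The *$p$-profile* of a set $M$ in a graph $H$ is the collection of pairs $A,B\subseteq M\cap V(H)$, with $|A|=|B|\le p$, that are linked in $H$. A profile may have about $|M|^{2p}$ members, but it cannot lose them one at a time.

**Lemma 3 (Profile)** *Let $p\ge1$. Along any decreasing sequence of undirected graphs $H_0\supseteq H_1\supseteq\cdots$, the $p$-profile of a fixed set $M\subseteq V(H_0)$ changes at most $46p|M|$ times.*

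*Proof* At most $|M|$ steps delete a vertex of $M$. In any other step, a change of the profile remains a change if we keep all deleted vertices as isolated vertices. So it suffices to prove the bound $45p|M|$ when only edges are deleted.

*The potential.* Put $d=5p$. For a graph $H$, let $\Theta$ be the matrix with independent indeterminates $\theta_{uv},\theta_{vu}$ for each edge $uv$, and zeros elsewhere. Let $\Gamma=(\mathrm{Id}-\Theta)^{-1}$. As a power series, $\Gamma_{uv}$ enumerates the walks from $u$ to $v$. We recall that

$$\operatorname{rank}\Gamma_{A,B}=\lambda(A,B). \tag{3}$$

Indeed, splitting each walk at its first visit to a minimum separator $C$ factors $\Gamma_{A,B}$ through $\Gamma_{C,B}$. Conversely, set the variables to 1 along $\lambda(A,B)$ disjoint paths directed from $A$ to $B$, and to 0 elsewhere. This produces a permutation submatrix of that size.

For $v\in M$ let $\gamma_v$ be a row of $d$ new indeterminates, and for $v\notin M$ let $\gamma_v=0$. The rows of $\xi=\Gamma\gamma$ satisfy

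$$\xi_v=\gamma_v+\sum_u\theta_{vu}\xi_u. \tag{4}$$

Write $\operatorname{td}$ for transcendence degree over $\mathbb Q$. Let $\psi(H,M)$ be the transcendence degree of the entries of all rows $\gamma_v,\xi_v$ with $v\in M$. Then $0\le\psi(H,M)\le2d|M|$.

Deleting edges sets some variables to zero. This maps the $\mathbb Q$-algebra generated by the old entries onto the one generated by the new entries. Both are finitely generated domains. Hence $\psi$ does not increase, and it decreases whenever the map has a nonzero kernel.

Call a separation *balanced* if it has order at most $p$ and each of its sides contains at least $4p$ vertices of $M$.

*Claim 1. If a step changes the profile and the new graph has no balanced separation, then $\psi$ decreases.*

Suppose that $A,B$ cease to be linked. The new graph has a separation $(U,W)$ of order less than $|A|$ with $A\subseteq U$ and $B\subseteq W$. By symmetry we may assume that $|M\cap U|<4p$.

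Consider the rows $\xi_a$ for $a\in A$, and $\gamma_v$ for $v\in M\setminus W$. There are at most $d$ of them. They form the product of a matrix over $\mathbb Q(\theta)$ of rank $|M\setminus W|+\operatorname{rank}\Gamma_{A,M\cap W}$ with the generic $|M|\times d$ matrix $\gamma_M$. By (3), these rows are independent before the step and dependent after it. So a nonzero minor is mapped to zero, which proves the claim.

Now let $(V_1,V_2)$ be a balanced separation of minimum order in a graph $H$. Put $X=V_1\cap V_2$ and $M_i=(M\cap V_i)\cup X$. We call $H[V_1]$ and $H[V_2]$ the *pieces*.

*Claim 2. $\psi(H[V_1],M_1)+\psi(H[V_2],M_2)\le\psi(H,M)+6dp$.*

Let $\Pi_i$ be the set of indeterminates $\theta_{vu}$ with $v\in V_i\setminus X$, together with the entries of $\gamma_v$ for $v\in M_i\setminus X$. The sets $\Pi_1$ and $\Pi_2$ are disjoint. Let $O_i$ be the family of entries of $\gamma_v,\xi_v$ for $v\in M_i\setminus X$, computed in $H$. Solving (4) on $V_i\setminus X$ expresses $O_i$ by rational functions of $\Pi_i$ and $\xi_X$, with denominators involving only $\Pi_i$. The same functions give the corresponding entries in the piece.

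By minimality and Menger's theorem, $X$ is linked in $H$ to a set $B\subseteq M\cap V_2$. So $\Gamma_{X,B}$ is invertible, and $\gamma_B$ can be recovered from $\theta$, $\gamma_{M\setminus B}$ and $\xi_X$. Counting generators shows that the entries of these three are algebraically independent. In particular, $\Pi_1$ and $\xi_X$ are jointly independent. By symmetry, so are $\Pi_2$ and $\xi_X$.

Thus every polynomial relation on $O_i$ is an identity of the above rational functions, and it holds in the piece too. The vertices of $X$ contribute at most $2dp$ further entries, so

$$\psi(H[V_i],M_i)\le\operatorname{td}O_i+2dp.$$

By submodularity, the quantity $\operatorname{td}O_1+\operatorname{td}O_2-\operatorname{td}(O_1\cup O_2)$ does not decrease when each $O_i$ is enlarged to the field $\mathbb Q(\Pi_i,\xi_X)$. It is therefore at most

$$(|\Pi_1|+dp)+(|\Pi_2|+dp)-(|\Pi_1|+|\Pi_2|)=2dp.$$

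Since $\operatorname{td}(O_1\cup O_2)\le\psi(H,M)$, the claim follows.

*Claim 3. A later step that preserves the profiles of $M_1$ and $M_2$ in their pieces also preserves the profile of $M$.*

Let $A,B\subseteq M$, with $|A|=|B|\le p$, be unlinked after the step. Take a separation $(U,W)$ of order less than $|A|$ with $A\subseteq U$ and $B\subseteq W$. After the step, piece $i$ has at most $|U\cap W\cap V_i|<p$ disjoint paths from $M_i\cap U$ to $M_i\cap W$. The same was then true before the step. So some set $C_i$ of at most this size met all such paths in the old piece.

Both sets $C_i$ contain $U\cap W\cap X$, whence $|C_1\cup C_2|\le|U\cap W|$. Break any $A$–$B$ path of the old graph at its vertices in $M\cup X$. Some segment runs from $U$ to $W$. It lies within one piece, so it meets $C_1\cup C_2$. Thus $A,B$ were already unlinked before the step.

*The count.* We show by induction on $|M|$ that the number of changes is at most

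$$\psi(H_0,M)+7d\max\{0,|M|-3p\}.$$

This is at most $9d|M|=45p|M|$. If no graph of the sequence has a balanced separation, the bound follows from Claim 1.

Otherwise, let $H_t$ be the first graph that has one, and split it as above. By Claim 1, there are at most $\psi(H_0,M)-\psi(H_t,M)+1$ changes up to $H_t$. We have $4p\le|M_i|<|M|$ and $|M_1|+|M_2|\le|M|+2p$. By Claim 3, the induction hypothesis and Claim 2, the number of later changes is at most $\psi(H_t,M)+6dp+7d(|M|-4p)$. Adding the two bounds completes the induction. □

### 3.3 Most Cuts Cause a Change

From now on, put $p=2q$ and $m=(q+1)(2q+1)$. In the setting of Lemma 2, consider a finite list of pairs $(r_j,v_j)$ with $v_j\in Y_{r_j}$. We call the vertices $v_j$ *marks*. An index $j$ is *idle* if deleting $Y_{r_j}$ from $H$ preserves the $p$-profile of $\{v_i:i\ne j\}$.

**Lemma 4** *Fewer than $m$ indices are idle.*

*Proof* An idle index stays idle when other pairs are discarded. So suppose that the list has $m$ pairs and that all indices are idle. Then $Y_{r_j}$ contains no $v_i$ with $i\neq j$. In particular the marks are distinct, and we may assume that $r_1<\dots<r_m$. The marks before $v_j$ lie in $U_{r_j}$, and those after it lie in $W_{r_j}$.

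Divide the marks into $q+1$ batches of $2q+1$ consecutive marks. For a given batch, let $B$ be the set of marks outside it. A vertex $t\in T$ is a *leak* of the batch if $\lambda(A,B\cup\{t\})>\lambda(A,B)$ for some subset $A$ of the batch. In that case $t\notin W$ for every minimum separation $(U,W)$ between $A$ and $B$.

Suppose that $t$ is a leak of two batches, with sets $A,B$ and $A',B'$ and minimum separations $(U,W)$ and $(U',W')$. Since $A\subseteq B'$ and $A'\subseteq B$, the separations

$$(U\cap W',\,W\cup U')\qquad\text{and}\qquad(U'\cap W,\,W'\cup U)$$

separate $A$ from $B$ and $A'$ from $B'$, respectively. Their orders have the same sum as the original two, so both are minimum. But $t\in U'\subseteq W\cup U'$, a contradiction.

As $|T|\le q$, some batch has no leak. The function $\lambda(A,\cdot)$ is a matroid rank function by (3). Hence $\lambda(A,B\cup T)=\lambda(A,B)$ for all subsets $A$ of this batch.

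Let $v_j$ be a mark of this batch, and let $A$ be the set of earlier marks of the batch. Since $j$ is idle, $H-Y_{r_j}$ contains $\lambda(A,B)$ disjoint paths from $A$ to $B$. Those that avoid $X_{r_j}$ stay in $U_{r_j}\setminus W_{r_j}$. Stop each of the others at its first vertex in $X_{r_j}$, and continue it to $T$ along the paths that Lemma 2(c) gives for $v_j$. Together with the path from $v_j$, this shows that

$$\lambda(A\cup\{v_j\},B)=\lambda(A\cup\{v_j\},B\cup T)>\lambda(A,B).$$

By induction, the whole batch is linked to a subset of $B$.

Among the $2q-1$ inner marks of the batch, some $q$ are thus linked to marks on the same side of the batch. Let $v_j$ be the outermost mark of the batch on that side. As $j$ is idle, $H-Y_{r_j}$ has $q$ disjoint paths between $U_{r_j}$ and $W_{r_j}$. All of them meet $X_{r_j}$, contradicting $|X_{r_j}|<q$. □

### 3.4 The Algorithm

Assume that $\phi>0$, as otherwise there is nothing to do. Put $\Lambda=\lceil\log_2(2qn)\rceil$. The algorithm first deletes all vertices of capacity at most $\phi/n$, at a total cost of at most $\phi$. It then repeats the following steps until the remaining graph $H$ is $q$-short.

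1. Find sets $S,T$ that violate $q$-shortness, and apply Lemma 2.
2. For $a=2^i\phi/n$ with $0\le i<\Lambda$, let *class $a$* consist of the good radii with $a<c(Y_r)\le2a$. Choose a class of measure at least $1/(2q\Lambda)$.
3. Draw $r$ from this class with density proportional to $c(Y_r)$, and delete $Y_r$.

The class in step 2 exists. Indeed, $\int_{\mathcal R}c(Y_r)\,dr\le\phi$, so the radii with $c(Y_r)>2q\phi$ have measure at most $1/(2q)$. Every other good radius belongs to a class.

**Theorem 1** *The algorithm deletes a set $F$ such that $G-F$ is $q$-short and the expected value of $c(F)$ is $O(q^4\log^2(qn)\cdot\phi)$. For fixed $q$ it runs in expected polynomial time.*

*Proof* Every iteration deletes a vertex and solves $n^{O(q)}$ minimum-cost flow problems. It remains to bound the cost.

Fix a class $a$ and put $\varepsilon=4mq\Lambda/a$. For the analysis only, form a random set $M$ that contains each vertex $v$ with probability $1-e^{-\varepsilon c(v)x(v)}$. These choices are independent of each other and of the algorithm. The expected size of $M$ is at most $\varepsilon\phi$.

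Condition on the run up to step 3 of an iteration that uses class $a$. After drawing $r$, also draw $v\in Y_r$ with probability proportional to $c(v)$. Let $\nu$ be the distribution of the pair $(r,v)$. By Lemma 2(b), a given vertex $v$ is drawn with probability at most $2q\Lambda c(v)x(v)/a$.

Draw $N$ further independent pairs from $\nu$, where $N$ is Poisson with mean $2m$. The numbers of occurrences of the different vertices among them are independent Poisson variables, with means at most $\varepsilon c(v)x(v)$. Since $M$ is independent of the run, we can couple it with these pairs so that it contains all their vertices. The algorithm's own pair remains independent of both.

The $N+1$ pairs are exchangeable. By Lemma 4, the algorithm's pair is idle with probability at most $\mathbb E[m/(N+1)]\le1/2$. If it is not idle, the iteration changes the profile of a subset of $M$, and hence that of $M$.

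By Lemma 3, the expected number of iterations using class $a$ is therefore at most $2\cdot46p\varepsilon\phi=O(q^4\Lambda\phi/a)$. Each costs at most $2a$. Summing over the $\Lambda$ classes proves the theorem. □

### 3.5 Unit Capacities

With unit capacities we can afford to delete $X_r$ as well, and Seymour's argument [26] applies.

**Theorem 2** *For fixed $q$ and unit capacities, one can find in deterministic polynomial time a set $F$ of $O(\phi\log(\phi+2)\log\log(\phi+4))$ vertices such that $G-F$ is $q$-short.*

*Proof* A linkage with at most $q$ paths meets at most $q$ components. After multiplying $x$ and $\phi$ by $q$, it thus suffices to make each component $q$-short. Give a component of total length $s$ the potential $\Psi(s)=s\ln\max\{1,4qs\}$. This function is convex and nondecreasing, with $\Psi(0)=0$. The total potential is initially at most $\Psi(\phi)$.

Suppose that a component is not $q$-short, so that its total length $s$ exceeds 1. Apply Lemma 2 to it. Let $\mu^-(r)$ and $\mu^+(r)$ be the integrals of $|Y_\rho|$ over the good radii $\rho$ below and above $r$. Then $\mu^-(r)+\mu^+(r)\le s$, $\mu^-(r)\le x(U_r)$ and $\mu^+(r)\le x(W_r)$.

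Discard an initial and a final portion of $\mathcal R$, each of measure $1/(4q)$. Both integrals are at least $1/(4q)$ on the rest. By symmetry, assume that $\mu^-\le\mu^+$ on a part $\mathcal R'$ of the rest with measure at least $1/(4q)$. Writing $\mu=\mu^-(r)$, we get

$$\int_{\mathcal R'}\frac{|Y_r|\,dr}{\mu\ln(s/\mu)}\le\int_{1/(4q)}^{s/2}\frac{d\mu}{\mu\ln(s/\mu)}\le1+\ln\ln(4q\phi).$$

Hence some $r\in\mathcal R'$ satisfies

$$|X_r\cup Y_r|\le q|Y_r|\le4q^2\,(1+\ln\ln(4q\phi))\cdot\mu\ln(s/\mu).$$

After $X_r\cup Y_r$ is deleted, each side has total length at most $s-\mu$. By convexity, the potential drops by at least $\Psi(s)-\Psi(s-\mu)-\Psi(\mu)\ge\mu\ln(s/\mu)$. There are only polynomially many distinct separators, so we can find one with such a ratio of size to potential drop. Repeating this step proves the theorem. □

## 4 Paired Terminals

We now show that in a $q$-short graph, with $q$ large in terms of $h$, every realizable pattern of at most $h$ pairs has a short linkage. No further vertices are deleted. We use the following result.

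**Unique linkage theorem (Robertson and Seymour [24])** *For every $h$ there is $\tau(h)$ with the following property. If a linkage with at most $h$ paths contains all vertices of a graph $K$, and no other linkage in $K$ has the same pattern, then $K$ has treewidth at most $\tau(h)$.*

Fix $h$, and put $b=\tau(h)+2$ and $\eta=(b+1)^2\,2^b$. Let $P$ be a linkage with at most $h$ paths in a graph $H$ with lengths $x$. We call $P$ *improvable* if $H$ contains a shorter linkage with the same pattern.

A *chord* is a path, other than an edge of $P$, with distinct ends on $P$ and no inner vertex on $P$. Its *weight* is the total length of its inner vertices. A *$(j,N)$-ladder* in $P$ consists of the following objects.

- Disjoint, arbitrarily oriented subpaths $R_1,\dots,R_j$ of $P$, called *rails*.
- A partition of each rail $R_i$ into consecutive nonempty subpaths $R_{i,1},\dots,R_{i,N}$, with $x(R_{1,l})\ge\eta$ for all $l$. The union $\bigcup_iR_{i,l}$ is *block $l$*.
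- For each $i\ge2$, a *parent* $i^*<i$ and, for each $l$, a chord of weight at most $2^j$ from $R_{i,l}$ to $R_{i^*,l}$. This chord is the *rung of type $i$* in block $l$.

Rungs may intersect, and only the first rail has to be long. Merging consecutive blocks gives a ladder with fewer blocks. A long linkage contains a ladder with one rail. We will add rails one at a time until the linkage can be improved.

### 4.1 Wide Ladders

**Lemma 5** *There is $N_b$, depending only on $h$, such that $P$ is improvable whenever it has a $(b,N_b)$-ladder.*

*Proof* We first show how one unused rail can be traded for the first rail. Let $P'$ be a linkage with the pattern of $P$. Suppose that a run of $2b+1$ consecutive blocks satisfies the following conditions for some $i$.

1. Within the run, each rail is either a subpath of $P'$ or disjoint from $P'$, and rail $i$ is disjoint from $P'$.
2. Within the run, the interiors of the rungs of types at most $i$ avoid $P'$, and any two from different blocks are disjoint.

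If $i>1$ and $P'$ uses rail $i^*$, reroute it through the rung of type $i$ in the first block, along rail $i$, and back through the rung of type $i$ in the last block. Whether or not this was needed, drop the first and last blocks of the run. The conditions now hold for $i^*$. After fewer than $b$ such steps, the linkage avoids $R_{1,l}$ for the middle block $l$.

If $P'$ lies in the union of $P$ and at most $b^2$ rungs, the resulting linkage has length at most $x(P)-\eta+(b^2+2b)2^b<x(P)$. So it suffices to find such a linkage $P'$.

Color each pair of blocks $l<l'$ by the set of pairs $(i,i')$ for which the interior of the rung of type $i$ in block $l$ meets the interior of the rung of type $i'$ in block $l'$. Apply Ramsey's theorem and merge blocks, keeping only the rungs of the selected blocks. We may then assume that all pairs have the same color and that there are as many blocks as we need below.

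*Case 1: the color is nonempty.* Let $i$ be the least type occurring in it, and let $i'$ be a type paired with $i$. Reverse all rails if necessary, so that the rung of type $i'$ in block 1 meets the rung of type $i$ in every later block.

The interior of this rung, together with the interiors of the rungs of type $i$ in blocks $2$ and $2b+4$, forms a connected set $C$ disjoint from $P$. Shortcut rail $i^*$ through $C$ to obtain $P'$. By the choice of $i$, rungs of smaller types meet no rungs of other blocks. Conditions 1 and 2 therefore hold for rail $i^*$ and blocks $3,\dots,2b+3$.

*Case 2: the color is empty.* Set aside the first and last blocks. Among the others choose $b(b-1)$ blocks, leaving gaps of $2b+1$ blocks before, between and after them. Take one rung from each chosen block, making $b$ consecutive passes through the types $2,\dots,b$. Let $K$ consist of $P$ and these rungs, each rung regarded as a single edge.

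The blocks spanned by one pass, with its rungs, form a connected subgraph of $K$ that meets every rail. These $b$ subgraphs are disjoint. The unions of one such subgraph with one rail are connected and pairwise intersecting, and no set of fewer than $b$ vertices meets them all. In any tree decomposition some bag meets them all, so $K$ has treewidth at least $b-1>\tau(h)$.

By the unique linkage theorem, $K$ contains a linkage $P'\ne P$ with the same pattern. It must use a rung, so it omits one of the two rail edges at an end of this rung. The vertices beyond that edge, up to the far end of the adjacent gap, have degree two in $K$ and are not ends of $P$. Hence $P'$ avoids this rail throughout the gap. For the same reason, it contains or avoids each other rail throughout the gap. Replace the new edges by their rungs. Conditions 1 and 2 then hold in this gap. □

### 4.2 Adding a Rail

**Lemma 6** *For all $j<b$ and $N$ there are $N'$ and $q'$, depending only on $h,j,N$, with the following property. If $H$ is $q'$-short and $P$ has a $(j,N')$-ladder, then $P$ is improvable or has a $(j+1,N)$-ladder.*

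*Proof* Put $\kappa=j(h+j)N^2$, $q'=3j+\kappa$ and $\rho=2^j$. Take $N'$ large, and divide the blocks into $j!$ equal *groups* of consecutive blocks. We identify a set of blocks with the set of their vertices.

*Chords leaving a group.* For a group $J$, form a bipartite graph between the blocks of $J$ and the vertices of $P-J$. Join a block to a vertex if they are connected by a chord of weight at most $2\rho$.

Suppose that this graph has a matching of size $\kappa$. Since $P-J$ consists of at most $h+j$ paths, $N^2$ of the corresponding chords start on the same rail and end on the same path of $P-J$. By the Erdős–Szekeres theorem, $N$ of them have their ends in monotone order. Take this path as a new rail and these chords as its rungs. Restricting the old rails to $J$ and merging blocks gives a $(j+1,N)$-ladder.

We may therefore assume, by König's theorem, that each of these bipartite graphs has a vertex cover of size less than $\kappa$. Call the blocks of the cover *busy*, and its vertices the *hubs* of $J$.

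Since $N'$ is large, each group $J$ contains a run $\Omega_J$ of $2j+3$ consecutive blocks that avoids the first and last blocks of $J$, all busy blocks, and the hubs of all groups. Every chord of weight at most $2\rho$ from $\Omega_J$ ends in $J$ or at a hub of $J$.

Let $O_J$ be the set of vertices off $P$ that can be reached from $\Omega_J$ by a path whose vertices after the first lie off $P$ and have total length at most $\rho$. Let $H_J$ be the subgraph induced by $J\cup O_J$. The graphs $H_J$ are pairwise disjoint. Indeed, a common vertex of $O_J$ and $O_{J'}$ would give a chord of weight at most $2\rho$ from $\Omega_J$ to $\Omega_{J'}$.

*Rerouting within the groups.* In $H_J$, the rails form a linkage between the set of their first vertices in $J$ and the set of their last vertices in $J$. Suppose that for every group there is a shorter linkage between these two sets in $H_J$.

Each of these shorter linkages induces a permutation of the rails. Among the $j!+1$ prefix products of these permutations, two are equal. So the product over some nonempty run of consecutive groups is the identity. Using the shorter linkages in exactly these groups preserves the pattern, and $P$ is improvable.

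It remains to rule out a group $J$ in which the rails form a shortest linkage of $H_J$.

*Aligning the rails.* Apply Lemma 1 to such a graph $H_J$ with $y=x$. The interval of each vertex of $O_J$ is then entirely paid. Renumber the blocks so that $\Omega_J$ consists of blocks $-j-1,\dots,j+1$. Let $a(i,l)$ be the left endpoint of the interval of the first vertex of $R_{i,l}$. It is nondecreasing in $l$, and $a(1,l+1)\ge a(1,l)+\eta$.

The interior of a rung in $\Omega_J$ lies in $O_J$, so the intervals of its two ends are at distance at most $\rho$. For every block $l$ of $\Omega_J$ and every $i\ge2$, this gives

$$a(i,l+1)\ge a(i^*,l)-\rho\qquad\text{and}\qquad a(i,l)\le a(i^*,l+1)+\rho.$$

By induction on $i$,

$$a(i,i+2)\ge a(1,3)-(i-1)\rho\qquad\text{and}\qquad a(i,-i-1)\le a(1,-2)+(i-1)\rho.$$

Since $\eta>j\rho$, we conclude that

$$\text{every vertex of } J \text{ whose interval meets } [a(1,-1),\,a(1,2)] \text{ lies in } \Omega_J. \tag{5}$$

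*An unpaired problem with no short solution.* Fix $r$ with $a(1,0)<r<a(1,1)$. On each rail $i$ choose a vertex $w_i$ of $J$ whose interval contains $r$. By (5) it lies in $\Omega_J$, so it has a predecessor $w_i^-$ and a successor $w_i^+$ in $J$.

Let $S$ consist of the hubs of $J$ and all vertices $w_i^-,w_i,w_i^+$. Let $T$ consist of the hubs of $J$, all vertices $w_i$, and the first and last vertices of the rails in $J$. The two halves of each rail, together with single-vertex paths, show that $S$ and $T$ are linked. As $|S|\le q'$, the graph $H$ has an $(S,T)$-linkage $Q$ of length at most 1. In $Q$, the hubs of $J$ and the vertices $w_i$ are single-vertex paths.

The paid parts of the vertices of $Q$ in $H_J$ cover a set of measure at most 1. The paid parts of $R_{1,1}$ cover a set of measure at least $\eta>1$. So we can choose a point $r^+$ in the paid part of a vertex $v^+$ of $R_{1,1}$ that lies in no paid part of a vertex of $Q$ and is not an endpoint of any interval. Choose $r^-$ in the same way from $R_{1,-1}$. Then $r^-<r<r^+$ and $v^+\notin Q$. Moreover, no vertex of $Q$ in $O_J$ has $r^-$ or $r^+$ in its interval.

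Let $C$ be the set of vertices of $J$, other than the $w_i$, whose interval contains $r^-$ or $r^+$. Call $w_i^{\pm}$ *enclosed* if $r^{\pm}\notin I(w_i)$, with the same sign in both places. The intervals tile each rail, so there are exactly $|C|$ enclosed vertices, and the interval of each meets $(r^-,r^+)$. We claim that every path of $Q$ that starts at an enclosed vertex meets $C$.

Such a path ends at a vertex whose interval contains $0$ or $D$. So it has a first vertex $u$ that is outside $H_J$ or whose interval is not contained in $(r^-,r^+)$. If $u$ is the starting vertex, then $u\in C$. Otherwise, let $u_0$ be the last vertex of $P$ before $u$ on the path. By (5), $u_0\in\Omega_J$. There are three possibilities.

- If $u$ is off $P$, then $u\in O_J$, because $x(Q)\le1\le\rho$.
- If the subpath from $u_0$ to $u$ is an edge of $P$, then $u\in J$, because $\Omega_J$ avoids the outer blocks of $J$.
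- Otherwise this subpath is a chord of weight at most 1. As $u$ is not a hub of $J$, again $u\in J$.

Thus $u$ lies in $H_J$. Its interval meets that of its predecessor, so it contains $r^-$ or $r^+$. Hence $u\notin O_J$, and therefore $u\in C$. This proves the claim.

We have found $|C|$ disjoint paths of $Q$ that meet $C$. They cover $C$, but $v^+\in C$ is not in $Q$. This is a contradiction. □

### 4.3 Putting it Together

**Theorem 3** *For every $h$ there are $q$ and $g$ such that, in a $q$-short graph, every linkage with at most $h$ paths and length greater than $g$ is improvable. For fixed $h$, a shorter linkage with the same pattern can be found in polynomial time.*

*Proof* Starting from $N_b$, apply Lemma 6 for $j=b-1,\dots,1$ with $N=N_{j+1}$, and let $N_j$ be the resulting $N'$. Let $q$ be the largest of the resulting values $q'$, and put $g=hN_1(\eta+1)$.

In a $q$-short graph every vertex has length at most 1. If $x(P)>g$, some path of $P$ can therefore be divided into $N_1$ subpaths of length at least $\eta$. This is a $(1,N_1)$-ladder. Lemmas 6 and 5 now show that $P$ is improvable.

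The proofs of both lemmas are constructive. They use shortest paths, bipartite matchings, minimum-cost flows and searches of bounded size. In particular, the linkage $P'$ in Case 2 of Lemma 5 can be found by enumeration, since $K$ consists of at most $h$ paths and a bounded number of further edges. □

**Theorem 4 (Decomposition)** *Fix $h$. For every undirected graph $G$ with vertex capacities and a length function of volume $\phi$, there is a set $F$ with $c(F)=O(\log^2n\cdot\phi)$ and the following property. Every linkage with at most $h$ paths in $G-F$ has the same pattern as a linkage in $G-F$ of length at most $1/2$. For unit capacities, one can achieve $|F|=O(\phi\log(\phi+2)\log\log(\phi+4))$.*

*Proof* Take $q$ and $g$ from Theorem 3, and apply Theorem 1 or Theorem 2 to the lengths $2gx$. By Theorem 3, a shortest linkage $P$ with a given pattern in $G-F$ satisfies $2g\,x(P)\le g$. □

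## 5 Duality of Multicommodity Linkage Flows and Cuts

**Theorem 5 (Duality)** *Fix $h$. Consider an undirected graph with $n$ vertices, vertex capacities, and any list of commodities with at most $h$ pairs each. Let $f$ be the maximum linkage flow. The minimum capacity of a linkage cut is at least $f$ and at most $O(\log^2n\cdot f)$. For unit capacities it is $O(f\log(f+2)\log\log(f+4))$.*

*Proof* The lower bound is weak duality. For the upper bounds, apply Theorem 4 to an optimal solution of (2), whose volume is $f$. If $G-F$ contained a member of $\mathcal P$, it would contain one of length at most $1/2$. This contradicts (2), so $F$ is a linkage cut. □

A logarithmic factor is necessary even for unit capacities. A cycle consists of a vertex and a disjoint path between two distinct neighbors of that vertex, so cycles are described by patterns with two pairs. In a cubic graph of girth $\Omega(\log n)$ this gives $f=O(n/\log n)$, while $\Omega(n)$ vertices are needed to meet all cycles [8].

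Separation for (2) asks for a shortest linkage with a given pattern. We avoid this problem by rounding inside the ellipsoid method, as in [3].

**Theorem 6** *For fixed $h$ and integer capacities, a linkage cut satisfying the bounds of Theorem 5 can be found in expected polynomial time. For unit capacities the algorithm is deterministic.*

*Proof* For fixed $h$, the algorithm of Robertson and Seymour [22] finds in polynomial time a linkage with a given pattern of at most $h$ pairs, or reports that none exists. So we may assume that $\mathcal P\ne\emptyset$, and then $f\ge1$.

For $B=1,2,4,\dots$, run the ellipsoid method on the constraints of (2), together with $x\le1$ and $\sum_vc(v)x(v)\le B$. Suppose that a queried point $x$ satisfies $0\le x\le1$ and the budget constraint. Round its entries down to multiples of $1/(3n)$, obtaining $x'$. Apply Theorem 1 to $2gx'$, repeating until $c(F)$ is at most twice the stated bound on its expectation. For unit capacities use Theorem 2 instead. Then test every commodity in $G-F$.

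If none has a linkage, return $F$. Otherwise, take such a linkage and apply Theorem 3 until we obtain $P\in\mathcal P$ with $x'(P)\le1/2$. Each improvement gains at least $1/(3n)$, so at most $3n^2$ are needed. Now $x(P)\le1/2+1/3<1$, and we give this violated constraint to the ellipsoid method.

After polynomially many queries, each run either returns a cut or shows that its system is infeasible. The system is feasible for $B\ge f$. Hence a cut is returned for some $B\le2f$, and it satisfies the required bound. □

### 5.1 Multiroute cuts and subdivisions

**Corollary 1** *Fix $h$. Consider an undirected graph with $n$ vertices and edge capacities, where each commodity asks for at most $h$ edge-disjoint paths, each between two prescribed distinct vertices. The cheapest edge set that meets all these path systems costs at most $O(\log^2n)$ times their maximum fractional packing, and such a set can be found in expected polynomial time. In particular, this holds for multicommodity $h$-route cuts and flows.*

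*Proof* Pass to the line graph. Replace each commodity by all patterns obtained by choosing a first and a last edge for each of its paths. A system of edge-disjoint paths is a linkage with one of these patterns. Conversely, the vertices of any such linkage are edges of the original graph that contain a system of the required paths. So the flow and cut values are preserved, and Theorems 5 and 6 apply. For $h$-route flows, take $h$ copies of the same pair. □

**Corollary 2** *Let $\mathcal F$ be a fixed finite family of simple graphs, each with at least one edge. The problem of finding a minimum-weight set of vertices, or of edges, that meets all subdivisions of members of $\mathcal F$ in an undirected graph has an $O(\log^2n)$-approximation in expected polynomial time. For vertices of unit weight, there is a deterministic polynomial-time algorithm with ratio $O(\log(\mathrm{opt}+2)\log\log(\mathrm{opt}+4))$. Both ratios hold relative to the maximum fractional packing. They also hold if the tuples of branch vertices are restricted to any given list.*

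*Proof* The vertex set of a subdivision is covered by a linkage of bounded size. It consists of the branch vertices, as single-vertex paths, and the nonempty interiors of the paths between them.

To list the possible patterns, first choose the branch vertices. Then, for each edge of the member of $\mathcal F$, choose either an edge of $G$ between the two branch vertices or a neighbor of each. This gives polynomially many patterns. Every linkage with one of them extends to a subdivision on the same vertex set. The vertex version now follows from Theorems 5 and 6.

For the edge version, subdivide each edge once and give its weight to the new vertex. Allow only old vertices as branch vertices, and give each old vertex a capacity larger than the total edge weight. These capacities do not restrict the flow. If the computed cut contains an old vertex, return all edges instead, which is cheaper. □

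By the graph minor theorem [23], every proper minor-closed class is defined by finitely many excluded minors, and hence by finitely many excluded subdivisions. Corollary 2 thus covers weighted vertex and edge deletion to every fixed proper minor-closed class that contains the edgeless graphs. Planarization is the case $\mathcal F=\{K_5,K_{3,3}\}$.

### 5.2 Sparsest linkage cut

Suppose that each commodity $i$ has a linkage in $G$ and a positive integer demand $d_i$. Put $\Delta=\sum_id_i$. The *maximum concurrent flow* $f^*$ is the largest number such that $f^*d_i$ units can be routed for all commodities $i$ at once. The *sparsity* of a vertex set is its capacity divided by the total demand of the commodities that have no linkage after its removal. As in [16], Kahale's reduction [13] transfers the duality to this setting.

**Corollary 3** *For fixed $h$, the minimum sparsity is at least $f^*$ and at most $O(\log^2n\log(\Delta+1)\cdot f^*)$.*

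*Proof* The lower bound is immediate. By linear programming duality, there is a length function of volume $f^*$ with $\sum_id_iy_i\ge1$, where $y_i$ is the least length of a linkage for commodity $i$. Order the commodities so that $y_1\ge y_2\ge\cdots$, and put $\Delta_i=d_1+\dots+d_i$.

Since $\sum_id_i/\Delta_i\le1+\ln\Delta$, some $i$ satisfies $y_i\ge1/(\Delta_i(1+\ln\Delta))$. Dividing the lengths by $y_i$ gives a feasible solution of (2) for the first $i$ commodities. By Theorem 5, these commodities have a cut of capacity $O(\log^2n\cdot f^*/y_i)$. Dividing by $\Delta_i$ proves the claim. □
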